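# Sharp Regret Bounds for Adaptive Momentum Attacks with Arbitrary Momentum Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMSI-FGM generates adversarial examples by a clipped heavy-ball iteration whose momentum is computed from the gradients. Its known regret bound permits non-monotone momentum, but requires geometric decay at a rate $\lambda<1$ and contains a term of order $(1-\lambda)^{-2}$. We remove the decay requirement. For convex objectives, we prove a data-dependent $O(\sqrt T)$ bound for every momentum sequence of bounded memory $W$, however it is chosen. After tuning, the cost of such momentum is a factor $\Theta(\sqrt W)$ when the step-size is coupled to it as in AdaMSI-FGM, and $\Theta(W)$ with ordinary AdaGrad steps. For AdaMSI-FGM itself, we reduce $(1-\lambda)^{-2}$ to $(1-\lambda)^{-1/2}$ and cover $\lambda=1$. A matching lower bound determines its worst-case regret up to absolute constants.

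## Introduction

An $L_\infty$ adversarial attack maximizes a classification loss over a small box around a clean input. The standard solvers follow the sign of the gradient (Goodfellow, Shlens, and Szegedy 2015; Madry et al. 2018). Adding Heavy-Ball (HB) momentum (Polyak 1964) makes the resulting examples transfer better between models (Dong et al. 2018).

Sign updates can fail even on convex problems (Karimireddy et al. 2019). Long et al. (2024) therefore introduced AdaMSI-FGM, which uses coordinate-wise adaptive steps and the momentum parameter $s_{t-1}/(1+s_t)$, where $s_t=\lambda^{t/2}\|\mathbf g_t\|_1$. They obtained a data-dependent $O(\sqrt T)$ regret bound without assuming monotone momentum. However, the factor $\lambda^{t/2}$ eventually switches the momentum off, and their bound diverges as $\lambda\to1$.

This leaves two questions. (1) Can momentum fluctuate indefinitely without destroying the regret bound? (2) If so, how much do the fluctuations cost? Our contributions are the following.

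- We prove a data-dependent bound for arbitrary momentum of bounded memory (Theorem 1). No decay, monotonicity or slow variation is assumed, and individual momentum parameters may exceed one.
- For the unmodified AdaMSI-FGM, we improve the leading coefficient and the order of the additive term in the known bound (Theorem 2). We then determine the exact order of its worst-case regret (Theorem 3).
- We find the sharp dependence on the memory, with and without step-size coupling. We also show that limiting the upward jumps of $s_t$ removes this dependence from the leading term (Theorems 4 and 5).

## Related Work

Given a clean example $\mathbf x_0\in\mathbb R^d$ and the negative loss $f$, the attack solves

$$\min_{\mathbf x\in\chi} f(\mathbf x),\qquad \chi=\{\mathbf x:\|\mathbf x-\mathbf x_0\|_\infty\le\epsilon\}.$$

**Preliminaries.** Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and possibly non-smooth, $\mathbf x^*$ minimizes $f$ on $\chi$, and $\mathbf g_t$ is any subgradient at $\mathbf x_t$. We write

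$$\Delta_t=f(\mathbf x_t)-f(\mathbf x^*),\qquad R_T=\sum_{t=1}^T\Delta_t,\qquad D=2\epsilon.$$

The operator $P$ clips to the feasible box or interval, and $\mathbf g_{1:t,i}=(g_{1,i},\dots,g_{t,i})$. For a nonnegative diagonal matrix $\mathbf A$, we set $\langle\mathbf x,\mathbf y\rangle_{\mathbf A}=\mathbf x^\top\mathbf A\mathbf y$ and $\|\mathbf x\|_{\mathbf A}^2=\langle\mathbf x,\mathbf x\rangle_{\mathbf A}$.

### Attacks with Convergence Guarantees

The closest result is Theorem 1 of Long et al. (2024), restated in (5) below. More recently, Tao et al. (2026) proved an $O(1/\sqrt T)$ averaged rate for MI-FGSM with decreasing coordinate-wise steps. Their theorem also uses geometrically vanishing momentum, $\beta_t=\beta\lambda^{t-1}$.

### Momentum Schedules in Adaptive Methods

Reddi, Kale, and Kumar (2018) obtain sublinear regret for Adam variants with decaying momentum. Alacaoglu et al. (2020) allow constant or non-increasing momentum. With AdaGrad steps (Duchi, Hazan, and Singer 2011) and constant $\beta$, their tuned bound is $\frac{2D}{1-\beta}\sum_i\|\mathbf g_{1:T,i}\|_2$. Tao et al. (2021) study projected adaptive HB with constant momentum or $\beta_t=t/(t+2)$. For another adaptive method, Defazio, Zhou, and Xiao (2022) show that constant momentum affects only a lower-order term. Zou et al. (2019) allow general prescribed momentum parameters, but prove stationarity for smooth unconstrained problems.

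**Remark.** Our proofs use several existing ideas. The extrapolated iterate comes from Ghadimi, Feyzmahdavian, and Johansson (2015), and Tao et al. (2021) use it with projections. Sums of products of future momentum parameters appear in Attouch and Cabot (2018). Controlling an inertial method through its squared displacements goes back to Alvarez and Attouch (2001). The telescoping in Theorem 4(b) is familiar from the averaging view of momentum (Defazio 2020; Sebbouh, Gower, and Defazio 2021). The main new ingredients are an estimate that holds regardless of the incoming momentum (Lemma 2) and a resonance construction on a fixed objective (Lemma 4).

## Methodology

Starting from $\mathbf x_1=\mathbf x_0$, we consider

$$\mathbf x_{t+1}=P\{\mathbf x_t-a_t\mathbf H_t^{-1}\mathbf g_t+\beta_t(\mathbf x_t-\mathbf x_{t-1})\},\tag{1}$$

where $a_t>0$ and $\beta_t\ge0$ may depend on the run in any way.

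### Memory of the Momentum Parameter

We call $s_1,\dots,s_T\ge0$ a *memory sequence* if

$$\beta_t=\frac{s_{t-1}}{1+s_t}\qquad(2\le t\le T).\tag{2}$$

The value of $\beta_1$ has no effect, so we put $s_0=0$. The run has *memory at most $W$* if $1+s_t\le W$ for all $t$.

Every momentum sequence has a memory sequence: set $s_T=0$ and solve (2) backwards. If $\beta_t\le1-1/W$ for all $t$, backward induction shows that this sequence has memory at most $W$.

### Coupling of the Step-Size

We use the second-moment scheme of Mukkamala and Hein (2017), as AdaMSI-FGM does. Let $0<\gamma\le1$, $\delta>0$, $1-\frac1t\le\beta_{2,t}\le1-\frac\gamma t$ and $\mathbf v_0=\mathbf 0$, and define

$$\mathbf v_t=\beta_{2,t}\mathbf v_{t-1}+(1-\beta_{2,t})\mathbf g_t^2,\qquad \mathbf H_t=\operatorname{diag}(\sqrt{t\mathbf v_t})+\delta\mathbf I.$$

Put $\mathbf H_0=\mathbf 0$. Since $t\mathbf v_t\ge(t-1)\mathbf v_{t-1}+\gamma\mathbf g_t^2$, we have

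$$H_{t,i}^2\ge H_{t-1,i}^2+\gamma g_{t,i}^2.\tag{3}$$

For $\gamma=1$, $\operatorname{tr}\mathbf H_T=\sum_i(\|\mathbf g_{1:T,i}\|_2+\delta)$.

We call the step-size *coupled* if $a_t=\alpha/(1+s_t)$ and *uncoupled* if $a_t=\alpha$.

**Algorithm 1: Adaptive HB with coupled step-size.** For $t=1,\dots,T$:

1. Obtain $\mathbf g_t$ and update $\mathbf H_t$.
2. Choose any $s_t\ge0$.
3. Apply (1) with $a_t=\alpha/(1+s_t)$ and $\beta_t=s_{t-1}/(1+s_t)$.

AdaMSI-FGM, with its stabilizer $\xi_t=\delta/\sqrt t$, is the choice $s_t=\lambda^{t/2}\|\mathbf g_t\|_1$.

## Convergence Analysis

All proofs are in the appendix. The following assumption is needed only where $G_1$ or $G_\infty$ appears.

**Assumption 1.** For all $t$, $\|\mathbf g_t\|_1\le G_1$ and $\|\mathbf g_t\|_\infty\le G_\infty$, where without loss of generality $G_1\le dG_\infty$.

It implies $\|\mathbf v_t\|_1\le G_1G_\infty$, and hence

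$$\operatorname{tr}\mathbf H_t\le\Gamma\sqrt t,\qquad \Gamma=\sqrt{dG_1G_\infty}+d\delta.\tag{4}$$

For $0<\lambda<1$, the bound of Long et al. (2024) reads

$$R_T\le\Big[\frac{D^2}{2\alpha}+\frac{2\alpha(2-\gamma)}{\gamma}\Big]\operatorname{tr}\mathbf H_T+\frac{dD^2G_\infty G_1^2}{2\alpha(1-\lambda)^2}.\tag{5}$$

They use $\epsilon$ as the bound on $\|\mathbf x_t-\mathbf x^*\|_\infty$. We have substituted the diameter $D$, which is valid in general.

Our analysis treats one coordinate $i$ at a time. Let $\omega_t=a_t(1+s_t)$, with minimum $\omega_-$ and maximum $\omega_+$ over $t\le T$. Dropping the index $i$, write

$$h_t=H_{t,i},\qquad p_t=\omega_tg_{t,i},\qquad m_t=s_{t-1}(x_t-x_{t-1}),\qquad \kappa=\omega_+/\sqrt\gamma.$$

For an interval $J$ of rounds, let $r(J)=\sum_{t\in J}p_t(x_t-x^*)$, and let $h_J$ be the value of $h_t$ in its last round.

**Lemma 1.** *Partition $J$ into intervals $J_j$. If $s_{t-1}\le\sigma_j$ and $|m_t|\le M_j$ for $t\in J_j$, then*

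$$r(J)\le\Big(\frac{D^2}2+\kappa^2\Big)h_J+\sum_jQ(M_j,\sigma_j)h_{J_j},$$

*where $Q(M,\sigma)=DM+\frac12M^2+2\kappa^2\sigma+\kappa M\sqrt{2(1+\sigma)}$.*

The immediate estimate $|m_t|\le D\sigma$ would make this bound quadratic in the memory. Large momentum cannot persist inside a box, and this observation gives a linear bound.

**Lemma 2.** *If $s_{t-1}\le\sigma$ for all $t\in J$, then*

$$r(J)\le25\max\{D^2,\kappa^2(1+\sigma)\}\,h_J.$$

**Theorem 1.** *Every run of (1) with memory at most $W$ satisfies*

$$R_T\le\frac{25}{\omega_-}\max\Big\{D^2,\frac{\omega_+^2W}{\gamma}\Big\}\operatorname{tr}\mathbf H_T.$$

*The same holds for any positive diagonal matrices $\mathbf H_t$ satisfying (3).*

**Corollary 1.** *Run Algorithm 1 with $\gamma=1$, $\alpha=D/\sqrt W$ and arbitrary $s_t\in[0,W-1]$. Then*

$$R_T\le25D\sqrt W\sum_{i=1}^d(\|\mathbf g_{1:T,i}\|_2+\delta).$$

*This covers AdaMSI-FGM for every $\lambda\in[0,1]$, with $W=1+G_1$.*

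When the momentum does decay, the memory disappears from the leading term. Define

$$S_t=\lambda^{t/2}G_1,\qquad N=\lceil1/(1-\lambda)\rceil,$$

with $N=\infty$ for $\lambda=1$.

**Theorem 2.** *Under Assumption 1, for every $\alpha>0$ and $\lambda\in(0,1]$, AdaMSI-FGM satisfies*

$$R_T\le\Big(\frac{D^2}{2\alpha}+\frac\alpha\gamma\Big)\Big(\operatorname{tr}\mathbf H_T+205\,G_1\Gamma\sqrt{\min\{T,N\}}\Big).$$

We draw three conclusions.

- The leading coefficient in Theorem 2 is smaller than that in (5). For $\gamma=1$, $\alpha\asymp\epsilon$ and $\delta\le G_\infty$, the additive term falls from order $\epsilon dG_\infty G_1^2(1-\lambda)^{-2}$ to at most order $\epsilon dG_\infty G_1(1-\lambda)^{-1/2}$.
- Corollary 1 has no separate momentum term and is uniform in $\lambda$. Dividing it by $T$ bounds the error of the averaged iterate and of the best iterate.
- The lemmas hold for arbitrary vectors $\mathbf g_t$, and coupling makes $\omega_t$ constant. Corollary 1 and Theorem 2 therefore also hold for online convex losses.

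### The Exact Worst Case of AdaMSI-FGM

We next take the parameters $\gamma=1$ and $\alpha=\epsilon/2$ from Corollary 1 of Long et al. (2024).

**Theorem 3.** *Let $d\ge2$, $G>0$, $G_1=dG$, $\lambda\in[\frac14,1]$ and $\delta\le\frac1{200}\min\{G,1/d\}$. Let $\mathcal R_T$ be the supremum of the regret of AdaMSI-FGM over convex objectives and choices of subgradients with $\|\mathbf g_t\|_\infty\le G$. For every $T\ge1$,*

$$\mathcal R_T=\Theta\big(\epsilon G_1(\sqrt T+\Phi_T)\big),\qquad \Phi_T=\max_{1\le n\le T}\min\{n,S_n\sqrt n\},$$

*with absolute implied constants.*

If $G_1^2\le\min\{T,N\}$, then $\Phi_T\asymp G_1\sqrt{\min\{T,N\}}$. Both terms of Theorem 2 are then attained, so the exponent $1/2$ of $1/(1-\lambda)$ is optimal.

### The Cost of Non-Monotone Momentum

For uncoupled steps, Theorem 1 gives a coefficient of order $D^2/\alpha+\alpha W^3$. An energy argument improves it. We also identify a non-monotone class whose leading term is free of $W$.

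**Theorem 4.** *Let Assumption 1 hold and $\gamma=1$.*

*(a) For uncoupled steps and arbitrary $\beta_t\in[0,1-1/W]$,*

$$R_T\le\Big(\frac{D^2}\alpha+28\alpha W^2\Big)\operatorname{tr}\mathbf H_T+26\,dDG_\infty W^{7/2}.$$

*(b) For coupled steps with memory at most $W$ and $s_t\le s_{t-1}+\frac12$ for all $t\ge1$,*

$$R_T\le2\Big(\frac{D^2}\alpha+\alpha\Big)\operatorname{tr}\mathbf H_T+8\,dDG_\infty W^{5/2}.$$

Part (b) applies, for example, to the decay-free rule $s_t=\min\{\|\mathbf g_t\|_1,\,s_{t-1}+\frac12\}$.

**Theorem 5.** *Fix $d=2$, $\gamma=G_\infty=1$, $W\ge10$ and $\epsilon,\alpha,\delta>0$. Suppose that $R_T\le C\operatorname{tr}\mathbf H_T+C'$ for all runs in one of the classes below, where $C$ and $C'$ depend only on these fixed parameters. Then, for an absolute constant $c>0$:*

*(a) for coupled steps with memory at most $W$, $C\ge c(D^2/\alpha+\alpha W)$;*

*(b) for uncoupled steps with $\beta_t\in[0,1-1/W]$, $C\ge c(D^2/\alpha+\alpha W^2)$.*

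Thus the leading coefficients of Theorem 1 for coupled steps and of Theorem 4(a) have the optimal order for every $\alpha$. Optimizing over $\alpha$ gives Table 1.

| Momentum | Step-size | Coefficient of $\operatorname{tr}\mathbf H_T$ |
|---|---|---|
| Memory at most $W$, rising by at most $1/2$ per round | coupled | $O(D)$ |
| Arbitrary, with memory at most $W$ | coupled | $\Theta(D\sqrt W)$ |
| Arbitrary $\beta_t\in[0,1-1/W]$ | uncoupled | $\Theta(DW)$ |

Table 1: Leading coefficient of the regret after tuning.

## Discussion

The lower bound for AdaMSI-FGM comes from the jumps in its momentum. When the gradient suddenly vanishes, $\beta_t$ equals $s_{t-1}$, and the stored momentum throws the iterate away from the minimizer. This can happen repeatedly on a fixed objective. Our construction selects subgradients at kinks adversarially, as the non-smooth model allows, so it makes no claim about smooth objectives.

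The results concern cumulative error on convex problems. They do not address the last iterate or empirical transferability. We have not optimized the numerical constants, and we do not claim that the additive terms in Theorem 4 are sharp.

## Conclusion

Bounded memory suffices for clipped adaptive HB to achieve a data-dependent $O(\sqrt T)$ regret bound. Coupling the step-size to the momentum reduces the worst-case cost of arbitrary momentum from order $W$ to order $\sqrt W$. For AdaMSI-FGM, the decay factor is unnecessary for convergence, and the sharp order of its additive cost is $(1-\lambda)^{-1/2}$.

## Appendix

### A. Proofs of Lemmas 1 and 2

In one coordinate, with feasible interval $I$, update (1) is

$$x_{t+1}=P\Big\{x_t+\frac{m_t-p_t/h_t}{1+s_t}\Big\}.$$

Clipping can shorten a step but cannot reverse it. Hence

$$m_{t+1}=\theta_t\frac{s_t}{1+s_t}\Big(m_t-\frac{p_t}{h_t}\Big)\quad\text{for some }\theta_t\in[0,1].\tag{6}$$

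By (3), $p_t^2\le\kappa^2(h_t^2-h_{t-1}^2)$. It follows that

$$\frac{|p_t|}{h_t}\le\kappa,\qquad\sum_{t\in J}p_t^2\le\kappa^2h_J^2,\qquad\sum_{t\in J}\frac{p_t^2}{h_t}\le2\kappa^2h_J.\tag{7}$$

**Proof of Lemma 1.** Let $z_t=x_t+m_t$. Then $z_{t+1}=x_t+(1+s_t)(x_{t+1}-x_t)$ is the projection of $z_t-p_t/h_t$ onto the interval $x_t+(1+s_t)(I-x_t)$. This interval contains $I$, so $|z_{t+1}-x^*|\le|z_t-p_t/h_t-x^*|$. Squaring gives

$$p_t(z_t-x^*)\le\frac{h_t}2\big[(z_t-x^*)^2-(z_{t+1}-x^*)^2\big]+\frac{p_t^2}{2h_t}.$$

Let $c_t=h_t$ in the first round of $J$ and $c_t=h_t-h_{t-1}$ afterwards. Summation by parts and (7) yield

$$\sum_{t\in J}p_t(z_t-x^*)\le\frac12\sum_{t\in J}c_t(D+|m_t|)^2+\kappa^2h_J.\tag{8}$$

Since $\sum_Jc_t=h_J$ and $\sum_{J_j}c_t\le h_{J_j}$, this accounts for the leading term and the first two terms of $Q$.

It remains to bound $\sum_{J_j}|p_tm_t|$. Write $\sigma=\sigma_j$, $M=M_j$ and $q=\sigma/(1+\sigma)$. If $t,t+1\in J_j$, then (6) gives

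$$|m_{t+1}|\le q|m_t|+(1-q)\sigma|p_t|/h_t.$$

By convexity of the square,

$$h_tm_t^2\le(1+\sigma)h_t(m_t^2-m_{t+1}^2)+\sigma^2p_t^2/h_t.$$

In the last round of $J_j$, this holds with $m_{t+1}$ replaced by zero. Summing by parts, we obtain

$$\sum_{J_j}h_tm_t^2\le\big[(1+\sigma)M^2+2\kappa^2\sigma^2\big]h_{J_j}.$$

Cauchy–Schwarz and (7) now give $\sum_{J_j}|p_tm_t|\le[\kappa M\sqrt{2(1+\sigma)}+2\kappa^2\sigma]h_{J_j}$. ∎

**Proof of Lemma 2.** Put $L=\max\{D,\kappa\sqrt{1+\sigma}\}$. First suppose that $h_t\ge h_J/2$ throughout $J$. Let $J'$ be the longest initial segment of $J$ on which $|m_t|>L$, and let $J''=J\setminus J'$.

Since $L\ge\kappa$, (6) and (7) show that $m_t$ has constant sign on $J'$. The corresponding displacements therefore have total length at most $D$. Thus $|J'|L\le\sum_{J'}|m_t|\le\sigma D$, so $|J'|\le\sigma$. By Cauchy–Schwarz,

$$r(J')\le D\sqrt\sigma\,\kappa h_J\le L^2h_J.$$

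If $J''$ is nonempty, its first round $\tau$ has $|m_\tau|\le L$. With $q=\sigma/(1+\sigma)$, we have $\sum_{k\ge1}q^{2k}\le\sigma/2$. Also $\sum_Jp_t^2/h_t^2\le4\kappa^2$. For $t\in J''$, (6) therefore gives

$$|m_t|\le L+\sum_{k=\tau}^{t-1}q^{t-k}\frac{|p_k|}{h_k}\le L+\kappa\sqrt{2\sigma}\le(1+\sqrt2)L=:M.$$

Lemma 1 with a single interval yields

$$r(J'')\le\Big[\frac{(D+M)^2}2+\kappa^2(1+2\sigma)+\kappa M\sqrt{2(1+\sigma)}\Big]h_J\le(7+3\sqrt2)L^2h_J.$$

Hence $r(J)\le12.5L^2h_J$.

For general $J$, apply this estimate to each nonempty interval $\{t\in J:2^{-k-1}h_J<h_t\le2^{-k}h_J\}$ and sum over $k\ge0$. ∎

### B. Proofs of Theorems 1 and 2

**Proof of Theorem 1 and Corollary 1.** Since $0\le\Delta_t\le\langle\mathbf g_t,\mathbf x_t-\mathbf x^*\rangle$,

$$\omega_-R_T\le\sum_{t=1}^T\omega_t\langle\mathbf g_t,\mathbf x_t-\mathbf x^*\rangle.$$

Apply Lemma 2 to every coordinate with $\sigma=W-1$. For coupled steps, $\omega_-=\omega_+=\alpha$, which gives the corollary. ∎

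**Proof of Theorem 2.** We prove that, for every $0\le k<T$ and $n=\min\{T,k+N\}$,

$$\sum_{t=k+1}^T\Delta_t\le\Big(\frac{D^2}{2\alpha}+\frac\alpha\gamma\Big)\big(\operatorname{tr}\mathbf H_T+205S_k\Gamma\sqrt n\big).\tag{9}$$

The theorem is the case $k=0$.

Split these rounds into blocks $J_0,J_1,\dots$ of length $N$, with the last possibly shorter. If $\lambda=1$, there is one block. Otherwise $\lambda^N\le e^{-1}$. In both cases, $s_{t-1}\le\sigma_j:=S_ke^{-j/2}$ on $J_j$, and $J_j$ ends by round $(j+1)n$.

Let $K=D^2/2+\kappa^2$, where $\kappa^2=\alpha^2/\gamma$. On a block with $\sigma_j>1$, Lemma 2 gives $r(J_j)\le50\sigma_jKh_{J_j}$. The remaining blocks form a final interval, to which we apply Lemma 1 with $M_j=D\sigma_j$. For these blocks,

$$Q(M_j,\sigma_j)\le\sigma_j\big(\tfrac32D^2+2\kappa^2+2\kappa D\big)\le5\sigma_jK.$$

Each coordinate thus contributes at most $K(h_T+50\sum_j\sigma_jh_{J_j})$. Sum over coordinates, divide by $\alpha$ and use (4). Finally, Cauchy–Schwarz gives

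$$\sum_{j\ge0}e^{-j/2}\sqrt{j+1}\le(1-e^{-1/2})^{-3/2}<4.1,$$

which proves (9). ∎

### C. The Resonance Construction

We first study one descent towards a minimizer. Here $y_t$ is the remaining distance, $b_t$ is the inward momentum, and $w_t$ plays the role of $1+s_t$.

**Lemma 3.** *Let $y_\tau\ge\zeta>0$ and $b_\tau=0$. While $y_t>0$, let*

$$u_t=b_t+\eta_t,\qquad y_{t+1}=y_t-u_t/w_t,\qquad b_{t+1}=(1-1/w_t)u_t,$$

*where $w_t>1$ and $\eta_t(w_t-1)\ge2\zeta$. Suppose that $w_t$ is non-increasing over the steps with $y_{t+1}>0$. The following hold even if the descent is stopped early.*

*(i) $b_t\ge\min\{y_\tau-y_t,\zeta\}$ throughout, including after the final step.*

*(ii) If $j$ rounds have $y_t\ge\zeta/2$, then at most $3j$ rounds have $0<y_t<\zeta/2$.*

**Proof.** Write $\ell_t=y_t-y_{t+1}>0$. Then

$$b_{t+1}=(w_t-1)\ell_t=b_t+\eta_t-\ell_t.\tag{10}$$

If $b_{t+1}<\zeta$, then $\ell_t<\eta_t/2$, and so $b_{t+1}\ge b_t+\ell_t$. Induction proves (i).

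For (ii), we may assume that $0<y_k<\zeta/2$ at $k=\tau+j$. Put $\ell=y_\tau-y_k>\zeta/2$ and $w=w_{k-1}$. For $t<k$, (10) gives $u_t\le\sum_{i=\tau}^{k-1}\eta_i=\ell+b_k$. Therefore $\ell\le j(\ell+b_k)/w$, which implies

$$j\ge w\,\frac{\zeta/2}{\zeta/2+b_k}.$$

Now let $t\ge k$ and $y_t>0$. Part (i) gives $b_t\ge\zeta/2$, and (10) gives $b_t\ge b_k-\zeta/2$. Hence $b_t\ge(b_k+\zeta/2)/3$. If also $y_{t+1}>0$, then $\ell_t\ge b_t/w\ge\zeta/(6j)$. Fewer than $3j$ such steps fit inside $(0,\zeta/2)$, which proves (ii). ∎

**Lemma 4.** *For $\tau\le t\le n$, consider the recursion on $[-\epsilon,\epsilon]$ given by*

$$y_{t+1}=P\Big\{y_t+\frac{m_t-\eta_t\operatorname{sign}(y_t)}{w_t}\Big\},\qquad m_{t+1}=(w_t-1)(y_{t+1}-y_t).$$

*When $y_t=0$, let $\operatorname{sign}(y_t)=0$ and $w_t=1$. Along the other rounds, suppose that $\eta_t\in[\eta,\epsilon]$ is non-increasing and that, after seeing $\eta_t$, we may choose any $w_t\in[\bar w_t/5,\bar w_t]$. Assume that $\bar w_t\ge10$, that $\bar w_t/2\le\bar w_{t+1}\le\bar w_t$, and that*

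$$m_\tau=0,\qquad0<\zeta\le\eta\bar w_n/20,\qquad|y_\tau|\ge\max\{\zeta,\eta_\tau/10\}.$$

*Then the $w_t$ can be chosen so that $|y_t|\ge\zeta/2$ in at least one fifth of these rounds.*

**Proof.** By symmetry, assume $y_\tau>0$, and use the notation of Lemma 3. If $y_t>5u_t/\bar w_t$, choose $w_t=\bar w_t$. Otherwise choose $w_t=u_t/y_t$, so that $y_{t+1}=0$.

The second choice is admissible provided that $y_t\ge u_t/\bar w_t$. This holds initially, since $u_\tau=\eta_\tau$. It is preserved by the first choice, because $u_{t+1}\le u_t+\eta_{t+1}\le2u_t$ and hence

$$y_{t+1}>4u_t/\bar w_t\ge u_{t+1}/\bar w_{t+1}.$$

Moreover, $\eta_t(w_t-1)\ge\eta\bar w_n/10\ge2\zeta$, so Lemma 3 applies.

Suppose that the descent lands at $y_{t+1}=0$. The next round has $w_{t+1}=1$, so

$$|y_{t+2}|=\min\{b_{t+1},\epsilon\},\qquad m_{t+2}=0.$$

Lemma 3(i) gives $b_{t+1}\ge\zeta$. Since $w_t\ge2$, also $b_{t+1}\ge u_t/2\ge\eta_{t+2}/2$. As $\epsilon\ge\max\{\zeta,\eta_{t+2}\}$, the initial conditions hold again at round $t+2$, and we repeat the strategy.

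By Lemma 3(ii), a cycle with $j\ge1$ rounds satisfying $|y_t|\ge\zeta/2$ has at most $4j+1\le5j$ rounds. This also holds for a final incomplete cycle. ∎

In all the constructions below, we translate so that $\mathbf x_0=\mathbf 0$.

### D. Proof of Theorem 3

**Upper bound.** We have $\Gamma\le2G_1$. Let $k\ge1$ be the first integer with $S_k\le\sqrt k$. The first $\min\{k,T\}\le\Phi_T+1$ rounds cost at most $DG_1$ each.

If $k<T$, apply (9) with $n=\min\{T,k+N\}$. For $\frac14\le\lambda<1$, the inequalities $\ln(1/\lambda)\le4(1-\lambda)$ and $N\le2/(1-\lambda)$ give $S_k\le e^4S_n$. This is also true for $\lambda=1$. Since $S_n\le\sqrt n$, we obtain $S_k\sqrt n\le e^4\Phi_T$. Together with (4), this proves the upper bound.

**Lower bound when the memory is large.** Fix $n\le T$ with $S_n\ge20$. We show that

$$\mathcal R_T\ge\frac{\alpha G_1}{24000}\min\{n,S_n\sqrt n\}.\tag{11}$$

Let $d_1=\lfloor d/2\rfloor$ and $\mu=G/10$, and define

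$$f(\mathbf x)=\mu\sum_{i\le d_1}|x_i|+G\sum_{i>d_1}|x_i+\epsilon|,$$

$$\eta=\frac\alpha{2\sqrt n},\qquad\zeta=\min\Big\{\frac\alpha4,\frac{\alpha S_n}{80\sqrt n}\Big\}.$$

Within each of the two groups of coordinates we return equal subgradients, so the coordinates of a group coincide. We follow three stages, stopping at round $n$.

*Stage 1.* Return zero on the first group, which stays at zero. The second group descends towards $-\epsilon$ with

$$\eta_t=\frac{\alpha G}{G\sqrt t+\delta}\ge\eta,\qquad w_t=1+\lambda^{t/2}(d-d_1)G\ge1+S_n/2.$$

Lemma 3 applies to its distance from $-\epsilon$. Clipping makes the descent end exactly at $-\epsilon$. From then on, we return values in $[0,G]$ on this group, so it remains there.

*Stage 2.* For one round, return $-\delta$ on the first group and zero on the second. In this round $s_t\le d\delta\le1/200$, and $h_t=2\delta$ on the first group. In the next round $\tau$, its common coordinate and momentum satisfy

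$$\alpha/4\le y_\tau\le\alpha/2,\qquad0\le m_\tau\le\alpha/400.$$

The inward force in round $\tau$ is $\alpha\mu/h_\tau\ge\alpha\mu/(\mu+2\delta)\ge\alpha/1.1$. Absorbing $m_\tau$ into this force, we may regard the group as starting with zero momentum and $\eta_\tau\in[0.9\alpha,\alpha]$. In later rounds with $y_t\ne0$, the forces $\eta_t=\alpha\mu/h_t$ are non-increasing and lie in $[\eta,\alpha/\sqrt2]$.

*Stage 3.* When $y_t=0$, return $\mathbf g_t=\mathbf 0$, which gives $s_t=0$. When $y_t\ne0$, varying the second group's subgradient in $[0,G]$ realizes every $s_t\in[S_t/20,S_t/2]$. Since $S_t\ge20$, every $w_t=1+s_t\in[S_t/10,S_t/2]$ is available. Lemma 4 therefore applies with $\bar w_t=S_t/2$. Its condition $\bar w_{t+1}\ge\bar w_t/2$ follows from $\lambda\ge1/4$.

Lemma 3(ii) covers the first two stages together, and Lemma 4 covers the third. At least $n/5$ rounds thus have $\Delta_t\ge d_1\mu\zeta/2\ge G_1\zeta/60$. This proves (11).

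**The term $\sqrt T$.** Put $n=\lceil T/2\rceil$. If $S_n\ge20$, then (11) gives $\mathcal R_T=\Omega(\epsilon G_1\sqrt T)$.

Otherwise, take $f(\mathbf x)=G\sum_i|x_i-\epsilon/2|$ and always return a subgradient $\pm G\mathbf 1$. Write $y_t=x_{t,i}-\epsilon/2$. For $n<t<T$, either the step is clipped and $|y_{t+1}|\ge\epsilon/2$, or

$$\big|(1+s_t)(y_{t+1}-y_t)-s_{t-1}(y_t-y_{t-1})\big|\ge\frac\alpha{2\sqrt T}.$$

Since $s_{t-1},s_t<20$, both cases imply $41(|y_{t-1}|+|y_t|+|y_{t+1}|)\ge\alpha/(2\sqrt T)$. Summing over $t$ gives $R_T=\Omega(\epsilon G_1\sqrt T)$ for $T\ge4$. Smaller $T$ are covered by $\Delta_1=\epsilon G_1/2$.

Finally, indices with $S_n<20$ contribute at most $20\sqrt T$ to $\Phi_T$, and (11) covers all other indices. ∎

### E. Proof of Theorem 4

**Lemma 5.** *Let $\gamma=1$ and $q=1-1/W$. If $\rho_1=0$, $|\rho_t|\le B$ and $|\rho_{t+1}|\le q|\rho_t|+\alpha|g_{t,i}|/h_t$, then*

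$$\sum_{t=1}^T(h_t-h_{t-1})\rho_t^2\le4\alpha BG_\infty W^{3/2}.$$

**Proof.** For $1\le j<t$, we have $h_t\le h_{t-j}+G_\infty\sqrt j$, and hence $h_t|g_{t-j,i}|/h_{t-j}\le2G_\infty\sqrt j$. Unrolling the recursion and applying Cauchy–Schwarz gives

$$h_t|\rho_t|\le2\alpha G_\infty\sum_{j\ge1}q^{j-1}\sqrt j\le2\alpha G_\infty W^{3/2}=:Z.$$

The required sum is at most $\int_0^\infty\min\{B,Z/h\}^2\,dh=2BZ$. ∎

**Proof of (a).** Use the memory sequence with $s_T=0$. Set

$$\mathbf A_t=\mathbf H_t/\alpha,\qquad\mathbf u_t=\mathbf x_t-\mathbf x_{t-1},\qquad\tilde{\mathbf u}_{t+1}=\beta_t\mathbf u_t-\mathbf A_t^{-1}\mathbf g_t.$$

With sums over $1\le t\le T$, define

$$K=\sum\|\mathbf u_t\|_{\mathbf A_t}^2,\qquad U=\sum\|\mathbf g_t\|_{\mathbf A_t^{-1}}^2,\qquad E=\sum\|\mathbf u_t\|_{\mathbf A_t-\mathbf A_{t-1}}^2.$$

By (3), $U\le2\alpha\operatorname{tr}\mathbf H_T$. Lemma 5 with $B=D$ gives $E\le4dDG_\infty W^{3/2}$.

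Clipping gives $\|\mathbf u_{t+1}\|_{\mathbf A_t}\le\|\tilde{\mathbf u}_{t+1}\|_{\mathbf A_t}$. Convexity gives $\Delta_t-\Delta_{t-1}\le\langle\mathbf g_t,\mathbf u_t\rangle$, where $\Delta_0=\Delta_1$. Therefore

$$\begin{aligned}\|\mathbf u_{t+1}\|_{\mathbf A_t}^2+2(\Delta_t-\Delta_{t-1})&\le\beta_t^2\|\mathbf u_t\|_{\mathbf A_t}^2+2(1-\beta_t)\langle\mathbf g_t,\mathbf u_t\rangle+\|\mathbf g_t\|_{\mathbf A_t^{-1}}^2\\&\le\Big(1-\frac1{2W}\Big)\|\mathbf u_t\|_{\mathbf A_t}^2+3\|\mathbf g_t\|_{\mathbf A_t^{-1}}^2.\end{aligned}$$

The second line uses $2\langle\mathbf g,\mathbf u\rangle\le\frac12\|\mathbf u\|_{\mathbf A}^2+2\|\mathbf g\|_{\mathbf A^{-1}}^2$ and $(1-\beta_t)(\frac12+\beta_t)\ge\frac1{2W}$. Since $\sum\|\mathbf u_{t+1}\|_{\mathbf A_t}^2\ge K-E$, summation yields

$$K\le2W(E+2\Delta_1+3U).\tag{12}$$

Next, let $\mathbf y_t=\mathbf x_t-\mathbf x^*$. Coordinate-wise clipping implies $\langle\tilde{\mathbf u}_{t+1}-\mathbf u_{t+1},\mathbf y_{t+1}\rangle_{\mathbf A_t}\ge0$. Equivalently,

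$$\langle\mathbf g_t,\mathbf y_t\rangle\le\langle\tilde{\mathbf u}_{t+1},\mathbf u_{t+1}\rangle_{\mathbf A_t}+\beta_t\langle\mathbf u_t,\mathbf y_t\rangle_{\mathbf A_t}-\langle\mathbf u_{t+1},\mathbf y_{t+1}\rangle_{\mathbf A_t}.$$

Multiply by $1+s_t\in[1,W]$ and put $\psi_{t,i}=s_{t-1}u_{t,i}y_{t,i}+\frac12y_{t,i}^2$. Using $-u_{t+1,i}y_{t+1,i}\le\frac12(y_{t,i}^2-y_{t+1,i}^2)$, we get

$$\Delta_t\le W\|\tilde{\mathbf u}_{t+1}\|_{\mathbf A_t}^2+\sum_iA_{t,i}(\psi_{t,i}-\psi_{t+1,i}).$$

Here $\psi_{t,i}\le D^2+\frac12W^2u_{t,i}^2$, and $\psi_{T+1,i}\ge0$ because $s_T=0$. Summation by parts gives

$$R_T\le2W(K+U)+\frac{D^2}\alpha\operatorname{tr}\mathbf H_T+\frac{W^2}2E.$$

By (12), the right side is at most

$$\frac{D^2}{\alpha}\operatorname{tr}\mathbf H_T+14W^2U+\tfrac92W^2E+8W^2\Delta_1.$$

The bounds on $U$ and $E$, together with $\Delta_1\le dDG_\infty$, prove (a).

**Proof of (b).** By (6), Lemma 5 applies to $\rho_t=m_t$ with $B=DW$. Inserting it into (8) and summing over coordinates gives

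$$\sum_{t=1}^T\langle\mathbf g_t,\mathbf z_t-\mathbf x^*\rangle\le\Big(\frac{D^2}\alpha+\alpha\Big)\operatorname{tr}\mathbf H_T+4dDG_\infty W^{5/2}.$$

By convexity and $s_0=0$, the left side is at least

$$\sum_{t=1}^T\big[\Delta_t+s_{t-1}(\Delta_t-\Delta_{t-1})\big]\ge\sum_{t=1}^T(1+s_{t-1}-s_t)\Delta_t\ge\frac{R_T}2.\qquad∎$$

### F. Proof of Theorem 5

Write points of $\mathbb R^2$ as $(y,y')$. In each construction the regret is unbounded, so $C'$ has no effect in the limit.

**The term $D^2/\alpha$.** Suppose that $\alpha\le\epsilon/2$, and use zero momentum, which belongs to both classes. For large $T$, let

$$f(y,y')=\tfrac12|y-y'|+\nu(y+y'),\qquad\nu=\frac\epsilon{64\alpha\sqrt T}\le\frac14.$$

Always return a subgradient $(\nu,\nu)\pm(\frac12,-\frac12)$. Then $H_{t,i}\ge\sqrt t/4$ and $|H_{t,1}-H_{t,2}|\le2\nu\sqrt t$. The two unclipped steps have opposite signs and lengths at most $\alpha$, and their lengths differ by at most $32\alpha\nu/\sqrt t$.

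By induction, $|y_t-y_t'|\le2\alpha$, $|y_t+y_t'|\le\epsilon$, and no clipping occurs. The minimum of $f$ on $\chi$ is $-2\nu\epsilon$, so $\Delta_t\ge\nu\epsilon$. Since $\operatorname{tr}\mathbf H_T\le2(\sqrt T+\delta)$, letting $T\to\infty$ gives $C\ge\epsilon^2/(128\alpha)$.

If $\alpha>\epsilon/2$, then $D^2/\alpha\le16\alpha$, and the next two bounds suffice.

**The term $\alpha W$ in (a).** Let $f=|y|$. Use $s_t=0$ and subgradients $\pm1$ in the first coordinate until reaching a round $k$ with $\eta_k:=\alpha/(\sqrt k+\delta)\le\epsilon$. Either $|y_k|\ge\eta_k/2$, or one more such step gives $|y_{k+1}|\ge\eta_k/2$. Call the corresponding round $\tau$, and note that $m_\tau=0$.

For all large $n$, Lemma 4 applies from round $\tau$ with

$$\bar w_t=W,\qquad\eta=\frac\alpha{\sqrt n+\delta},\qquad\zeta=\frac{\eta W}{20}.$$

It gives $R_n\ge(n-\tau+1)\zeta/10$, while $\operatorname{tr}\mathbf H_n\le\sqrt n+2\delta$. Hence $C\ge\alpha W/200$.

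**The term $\alpha W^2$ in (b).** Let $f=\max\{-y,\nu y\}$, and return the subgradient $-1$ whenever $y\le0$. Take $\beta_t=\beta:=1-1/W$ if $y_t>y_{t-1}$, and $\beta_t=0$ otherwise. Each round with $y_t\le0$ begins a cycle.

Fix the number $n$ of cycles and let $\nu\to0$. Put $\eta_k=\alpha/(\sqrt k+\delta)$ and $Y_k=\min\{\epsilon,W\eta_k\}$. We show inductively that cycle $k$ starts within $O(\nu)$ of zero, starts with $\beta_t=0$, and lasts $O(1/\nu)$ rounds. Any $O(1/\nu)$ rounds with gradient $\nu$ add only $O(\nu)$ to the sum of squared gradients. Thus $\alpha/h_t=\eta_k+o(1)$ over any such initial part of cycle $k$.

The first unclipped displacement is $\eta_k+o(1)$. While the iterate moves right, each further unclipped displacement equals $\beta$ times the previous displacement minus $(\eta_k+o(1))\nu$. This motion ends within $O(\log(1/\nu))$ rounds, either at the boundary or after a displacement of size $O(\nu)$. Summing the geometric series shows that its endpoint is $Y_k+o(1)$.

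After one turning step of size $O(\nu)$, the momentum is zero. The iterate then returns in steps of length $(\eta_k+o(1))\nu$. This takes $O(1/\nu)$ rounds and overshoots zero by $O(\nu)$, completing the induction.

The regret $\sum\nu y_t$ of the return is a Riemann sum converging to $Y_k^2/(2\eta_k)$. After $n$ cycles, $\operatorname{tr}\mathbf H_T\to\sqrt n+2\delta$. Therefore

$$C(\sqrt n+2\delta)+C'\ge\sum_{k=1}^n\frac{Y_k^2}{2\eta_k}.$$

As $n\to\infty$, the right side is $(1+o(1))\alpha W^2\sqrt n$. Hence $C\ge\alpha W^2$. ∎
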